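\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assum}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ate}{\delta_{\rm ATE}}
\newcommand{\dmh}{\delta_{\rm MH}}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calK}{\mathcal K}
\newcommand{\tod}{\xrightarrow{d}}

\begin{document}
\title{A Short Proof of Asymptotic Normality for the\\ Mantel-Haenszel Risk Difference Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mantel-Haenszel (MH) risk difference estimator pools the within-stratum comparisons of a trial with a binary outcome. \citet{qiu} showed that it is asymptotically normal around the average treatment effect even when risk differences vary, using separate arguments for large, sparse, and mixed strata. We give one short proof for all three regimes. Counting treated-control pairs writes the estimation error, multiplied by the total weight, as a martingale with bounded increments plus an explicit bias. One patient can change the conditional variance of this martingale by at most a constant, whatever the stratum sizes, and normality follows. The proof gives the original variance formula exactly and removes one of the two conditions on the risk differences. We also explain how the formula changes when stratum sizes are fixed or many strata are empty.
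\end{abstract}

\section{Introduction}

Stratified $2\times2$ tables are routinely analyzed with the methods of \citet{mh}. The risk difference version of these methods \citep{gr} was designed for an effect shared by all strata. \citet{noma} studied it under varying effects with fixed treatment totals. \citet{qiu} let both the strata and the assignments be random, as they are in a trial with simple randomization. Their main result, Theorem 2 of that paper, states that the estimator is asymptotically normal around the average treatment effect (ATE), with one variance formula for large, sparse, and mixed strata. Their Theorem 1 is the companion result for a weighted average of the stratum effects.

The proof of \citet{qiu}, which is the only one we know, splits the error into parts due to outcomes, assignments, and stratum membership. Each part receives its own central limit theorem. Large strata are handled by the delta method. Sparse strata require two verifications of Lindeberg's condition and binomial moments up to order four. Two asymptotic independence arguments then join the parts, and a further argument joins the regimes.

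Related results treat different models. \citet{liu} and \citet{tuv} allow general stratum sizes under stratified randomization, where the MH weights are not random. \citet{glimm} studies the MH test of a zero ATE when all strata have the same treated fraction. The MH estimator is also the least squares coefficient of treatment in a regression with stratum indicators. The theory of \citet{cjn} permits a number of regressors proportional to the sample size, but assumes a constant coefficient, which here means a common risk difference.

This article proves both theorems of \citet{qiu} by an argument that never distinguishes large strata from small ones. The variance formulas and the three-part split are theirs. Placing covariate and outcome increments end to end in one martingale is an idea that \citet{ai} used for matching estimators. Martingale expansions of quadratic forms are standard \citep{dejong,cjn}, as is bounding the fluctuation of a conditional variance by changing one observation \citep{es,chatterjee}. Our contribution is an explicit representation of the MH estimator to which these ideas apply with bounds free of the stratum sizes. Each theorem then takes one application of the martingale central limit theorem for bounded increments.

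Section \ref{sec:setup} fixes notation and recalls the three regimes. Section \ref{sec:main} states the results, Section \ref{sec:ext} examines the sparse regime more closely, and Section \ref{sec:disc} closes with some remarks. The Supplement, which follows the references, contains complete proofs.

\section{Setup and Review}\label{sec:setup}

\subsection{Setup}\label{sec:model}

Patient $i$ has a stratum $Z_i\in\{1,\dots,K\}$, binary potential outcomes $Y_i^{(0)},Y_i^{(1)}$, and an assignment $A_i\in\{0,1\}$ that is independent of these three variables. We observe $Z_i$, $A_i$, and $Y_i=Y_i^{(A_i)}$. The $n$ patients are independent and identically distributed (i.i.d.). The probabilities $\pi_a=P(A_i=a)>0$ are fixed, and $q=\pi_0\pi_1$. The number $K$ and the quantities
\[
\rho_k=P(Z_i=k)>0,\qquad p_{ak}=E(Y_i^{(a)}\mid Z_i=k),\qquad v_{ak}=p_{ak}(1-p_{ak})
\]
may depend on $n$. Write
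\[
\delta_k=p_{1k}-p_{0k},\qquad \ate=\sum_k\rho_k\delta_k,\qquad d_k=\delta_k-\ate,\qquad \tau^2=\sum_k\rho_kd_k^2 .
\]
Then $|d_k|\le2$, $\sum_k\rho_kd_k=0$, and $\tau^2=\sum_k\rho_k(\delta_k^2-\ate^2)$. Stratum $k$ consists of the patients $I_k=\{i:Z_i=k\}$. It has $n_k$ members, of whom $n_{.1k}$ are treated and $n_{.0k}$ are controls.

\subsection{Review: MH risk difference estimator}

Let $\hat\delta_k$ be the response rate of the treated minus that of the controls in stratum $k$. With $w_k=n_{.1k}n_{.0k}/n_k$ and $W=\sum_kw_k$, the MH estimator and the weighted estimand are
\[
\hat\delta=\frac1W\sum_kw_k\hat\delta_k,\qquad \dmh=\frac1W\sum_kw_k\delta_k .
\]
A stratum that lacks an arm has $w_k=0$, and any term carrying this factor is zero. We will see that $P(W=0)\to0$, so ratios may be defined arbitrarily on that event. After multiplication by $W^2$, the two variance components of \citet{qiu} are
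\begin{align}
W^2\sigma_n^2&=\sum_kw_k^2\Big(\frac{v_{1k}}{n_{.1k}}+\frac{v_{0k}}{n_{.0k}}\Big),\label{eq:sigma}\\
W^2\nu_n^2&=\sum_kd_k^2\,g(n_k)+nq^2\tau^2,\qquad g(m)=q\,\frac{m-1}{m}\{m-1-(4m-6)q\},\label{eq:nu}
\end{align}
where we set $g(0)=0$.

\subsection{Review: three asymptotic regimes}

\citet{qiu} assume $\epsilon<p_{ak}<1-\epsilon$ for all $a,k$ and a constant $\epsilon>0$, together with one of the following.
\begin{description}
\item[Large-stratum regime.] $K$ is fixed.
\item[Sparse-stratum regime.] $K\to\infty$, and $1\le n_k\le c$ for all $k$ and a constant $c$. The number $K_1$ of strata that lack an arm satisfies $\lim K_1/K\le C$ almost surely, for a constant $C<1$.
\item[Mixed regime.] The strata split into a set $\calK_l$ in the first regime and a set $\calK_s$ in the second.
\end{description}
We use the notation $\calK_l,\calK_s$ in all three cases by allowing one of the sets to be empty.

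\section{Main results: one argument for all regimes}\label{sec:main}

\subsection{A single asymptotic regime}

Let $K_+$ be the number of nonempty strata.

\begin{assum}[General strata]\label{as}
(i) $\epsilon<p_{ak}<1-\epsilon$ for all $a,k$ and a constant $\epsilon>0$; (ii) $\limsup_{n\to\infty}E(K_+)/n<1$.
\end{assum}

Part (ii) excludes only designs in which nearly every patient is alone in a stratum. Strata of all sizes may occur together.

\subsection{Asymptotic theory without separating the regimes}

\begin{theo}\label{th:mh}
Under Assumption \ref{as}, $(\hat\delta-\dmh)/\sigma_n\tod N(0,1)$ as $n\to\infty$.
\end{theo}

\begin{theo}\label{th:ate}
Let $B=\sum_{k:\,n_k>0}d_k$. If Assumption \ref{as} holds and $B=o_p(\sqrt n)$, then as $n\to\infty$,
\[
\frac{\hat\delta-\ate}{\sqrt{\sigma_n^2+\nu_n^2}}\tod N(0,1).
\]
\end{theo}

\begin{coro}[Theorems 1 and 2 of \citealp{qiu}]\label{co}
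The conclusion of Theorem \ref{th:mh} holds in the large-stratum, sparse-stratum, and mixed regimes. So does the conclusion of Theorem \ref{th:ate}, provided that $\sum_{k\in\calK_s}(\delta_k-\ate)=o(\sqrt n)$.
\end{coro}

The original Theorem 2 also requires $\max_kd_k^2/\sum_kd_k^2\to0$ over the sparse strata, so that the assignment part of the error is normal on its own. We need only the normality of the total, and the condition drops out. Theorem \ref{th:ate} also covers cases outside the three regimes. For example, $K=o(\sqrt n)$ implies both Assumption \ref{as}(ii) and the condition on $B$.

The proof rests on the exact identity
\[
W(\hat\delta-\ate)+qB=M_Z+M_A+M_Y .
\]
The right side is one martingale of length $3n$, obtained by revealing all the strata, then all the assignments, and then all the outcomes. Its three blocks account for the three terms on the right sides of \eqref{eq:sigma} and \eqref{eq:nu}.

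\section{Extensions}\label{sec:ext}

The results of Section \ref{sec:main} do not depend on this section.

\subsection{The size constraint in the sparse-stratum regime}

Taken literally, the constraint $1\le n_k\le c$ conflicts with i.i.d.\ sampling.

\begin{prop}\label{pr}
In the model of Section \ref{sec:model}, $P(1\le n_k\le c\text{ for all }k)\to0$ for every fixed $c$.
\end{prop}

The proof of Corollary \ref{co} makes no use of this conflict. Like the original proof, it uses the constraint only as a pair of inequalities. Moreover, the hypotheses of Theorem \ref{th:ate} do hold in i.i.d.\ models with many small strata. Given Assumption \ref{as}(i), either of the following suffices (see Section \ref{sec:extproof}):
\begin{itemize}
\item[(a)] $\min_kn\rho_k\ge2\log n$ and $\sum_kd_k=o(\sqrt n)$;
\item[(b)] $\rho_k=1/K$ for all $k$, $K\le n/2$, and $\tau^2\to0$.
\end{itemize}
Case (b) allows bounded expected stratum sizes. It parallels the example of vanishing effect variance that \citet{qiu} give to motivate their conditions.

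\subsection{Fixed stratum sizes and empty strata}

The conflict can be removed by dropping the constraint or by fixing the strata. In the \emph{fixed design}, the $Z_i$ are constants, $\rho_k=n_k/n$, and patients are independent with the same conditional law given $Z_i$ as before. Both versions are covered by changing only the first block of the martingale. Let $T=q\sum_kd_k(n_k-1)_+$, and define $\tilde\nu_n^2$ by replacing $nq^2\tau^2$ with $\var(T)$ in \eqref{eq:nu}.

\begin{theo}\label{th:ext}
Suppose that Assumption \ref{as} holds, under i.i.d.\ sampling or in the fixed design. Then $\tilde\nu_n^2\le\nu_n^2$ and
\[
\frac{\hat\delta-\ate+qE(B)/W}{\sqrt{\sigma_n^2+\tilde\nu_n^2}}\tod N(0,1).
\]
\end{theo}

Normal limits for occupancy sums such as $T$ alone are classical \citep{morris}. If $E(B)=o(\sqrt n)$, Theorem \ref{th:ext} shows that the variance $\sigma_n^2+\nu_n^2$ is never too small asymptotically, and that it is exact when $\tau^2\to0$.

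It can be too large. Fix $n_k=2$ and $\pi_1=1/2$, and let $(p_{1k},p_{0k})$ be $(3/4,1/4)$ in half of the strata and $(1/4,3/4)$ in the rest. Then $B=T=0$. Divided by $n$, the three terms in \eqref{eq:sigma} and \eqref{eq:nu} tend to $3/128$, $1/128$, and $2/128$. The statistic in Theorem \ref{th:ate} therefore has the limit $N(0,2/3)$ in this fixed design. The same design arises from conditioning an i.i.d.\ sample with $\rho_k=2/n$ on $1\le n_k\le2$. The size constraint should thus not be read as a conditioning event.

\section{Discussion}\label{sec:disc}

Two features of the MH estimator make a single argument possible.
\begin{enumerate}
\item The weight $w_k$ is a count of treated-control pairs divided by $n_k$. It has an exact martingale expansion, so no linearization is needed, and the function $g$ comes from Bernoulli means and variances.
\item In a stratum of size $m$, a patient affects $m-1$ others, each by $O(1/m)$. The total effect is bounded uniformly in $m$.
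\end{enumerate}
We have addressed the limit theorems only. The consistency of the variance estimators proposed by \citet{qiu} and their results on post-stratification are separate questions.

\begin{thebibliography}{99}
\small
\bibitem[Abadie and Imbens(2012)]{ai} Abadie, A. and Imbens, G.~W. (2012). A martingale representation for matching estimators. \emph{Journal of the American Statistical Association}, 107, 833--843.
\bibitem[Brown(1971)]{brown} Brown, B.~M. (1971). Martingale central limit theorems. \emph{Annals of Mathematical Statistics}, 42, 59--66.
\bibitem[Cattaneo et~al.(2018)]{cjn} Cattaneo, M.~D., Jansson, M., and Newey, W.~K. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory}, 34, 277--301.
\bibitem[Chatterjee(2008)]{chatterjee} Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability}, 36, 1584--1610.
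\bibitem[de~Jong(1987)]{dejong} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields}, 75, 261--277.
\bibitem[Efron and Stein(1981)]{es} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics}, 9, 586--596.
\bibitem[Glimm(2026)]{glimm} Glimm, E. (2026). The Cochran--Mantel--Haenszel test as a test of the average treatment effect in stratified randomized trials. arXiv:2610.01362.
\bibitem[Greenland and Robins(1985)]{gr} Greenland, S. and Robins, J.~M. (1985). Estimation of a common effect parameter from sparse follow-up data. \emph{Biometrics}, 41, 55--68.
\bibitem[Liu and Yang(2020)]{liu} Liu, H. and Yang, Y. (2020). Regression-adjusted average treatment effect estimates in stratified randomized experiments. \emph{Biometrika}, 107, 935--948.
\bibitem[Mantel and Haenszel(1959)]{mh} Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{Journal of the National Cancer Institute}, 22, 719--748.
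\bibitem[Morris(1975)]{morris} Morris, C. (1975). Central limit theorems for multinomial sums. \emph{Annals of Statistics}, 3, 165--188.
\bibitem[Noma and Nagashima(2016)]{noma} Noma, H. and Nagashima, K. (2016). A note on the Mantel-Haenszel estimators when the common effect assumptions are violated. \emph{Epidemiologic Methods}, 5, 19--35.
\bibitem[Qiu et~al.(2024)]{qiu} Qiu, X., Qian, Y., Yi, J., Wang, J., Du, Y., Yi, Y., and Ye, T. (2024). Clarifying the role of the Mantel-Haenszel risk difference estimator in randomized clinical trials. arXiv:2408.12541, version of May 2025.
\bibitem[Tuvaandorj(2024)]{tuv} Tuvaandorj, P. (2024). A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
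\begin{center}{\Large Supplementary Materials}\end{center}

\section{Technical proofs}

We use two textbook facts: a weak form of the inequality of \citet{es}, and the bounded case of the martingale central limit theorem \citep{brown}. Their standard proofs are short, so we include them.

\begin{lemma}\label{le:var}
Let $F$ be a function of independent variables $X_1,\dots,X_n$ that changes by at most $D$ when any one argument is changed. Then $\var(F)\le nD^2$.
\end{lemma}

\begin{proof}
$F-E(F)$ is the sum of the $n$ uncorrelated terms $E(F\mid X_1,\dots,X_i)-E(F\mid X_1,\dots,X_{i-1})$. By independence, each is at most $D$ in absolute value.
\end{proof}

\begin{lemma}\label{le:clt}
For each $n$, let $M=\sum_{j=1}^N\xi_j$ be a sum of $N\le3n$ martingale differences for a filtration $(\mathcal F_j)$, with $|\xi_j|\le2$. Let $Q=\sum_jE(\xi_j^2\mid\mathcal F_{j-1})$. If $\liminf E(Q)/n>0$ and $Q=E(Q)+o_p(n)$, then $M/\sqrt V\tod N(0,1)$ for any $V=E(Q)+o_p(n)$.
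\end{lemma}

\begin{proof}
Fix $t$ and put $\theta=t/\sqrt{E(Q)}=O(n^{-1/2})$. Let $M_j,Q_j$ be the partial sums and $L_j=\exp(\mathrm i\theta M_j+\theta^2Q_j/2)$. The $L_j$ are uniformly bounded because $Q_j\le12n$. Taylor expansion gives $E(L_j\mid\mathcal F_{j-1})=L_{j-1}\{1+O(|\theta|^3)\}$ with a nonrandom constant, so $E(L_N)=1+O(n^{-1/2})$. Since $\theta^2Q$ is bounded and tends to $t^2$ in probability, $E(e^{\mathrm i\theta M})\to e^{-t^2/2}$. Thus $M/\sqrt{E(Q)}\tod N(0,1)$, and Slutsky's lemma finishes the proof.
\end{proof}

\subsection{Proof for Theorems \ref{th:mh} and \ref{th:ate}}\label{sec:mainproof}

(a) \textbf{The martingale.} For $i\in I_k$, define
\[
r_i=\frac1{n_k}\sum_{j\in I_k}(A_i-A_j),\qquad
b_i=\frac1{n_k}\Big\{\sum_{j\in I_k,\,j<i}(1-2A_j)+\sum_{j\in I_k,\,j>i}(1-2\pi_1)\Big\}.
\]
Both lie in $[-1,1]$. Since $r_i$ equals $n_{.0k}/n_k$ for a treated patient and $-n_{.1k}/n_k$ for a control,
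\begin{equation}\label{eq:r}
w_k(\hat\delta_k-\delta_k)=\sum_{i\in I_k}r_i(Y_i-p_{A_ik}),\qquad w_k=\sum_{i\in I_k}r_i^2 .
\end{equation}
The product $n_{.1k}n_{.0k}$ counts the treated-control pairs in stratum $k$. It is therefore the sum, over pairs $j<i$ in $I_k$, of
\[
(A_i-A_j)^2=A_j+(1-2A_j)A_i=2q+(1-2\pi_1)(A_j-\pi_1)+(1-2A_j)(A_i-\pi_1).
\]
Dividing that sum by $n_k$ gives, for every nonempty stratum,
\begin{equation}\label{eq:w}
w_k=q(n_k-1)+\sum_{i\in I_k}b_i(A_i-\pi_1).
\end{equation}
Substitute \eqref{eq:r} and \eqref{eq:w} into $W(\hat\delta-\ate)=\sum_kw_kd_k+\sum_kw_k(\hat\delta_k-\delta_k)$ to obtain
\begin{equation}\label{eq:main}
W(\hat\delta-\ate)+qB=
\underbrace{\sum_{i=1}^nq\,d_{Z_i}}_{M_Z}
+\underbrace{\sum_{i=1}^nd_{Z_i}b_i(A_i-\pi_1)}_{M_A}
+\underbrace{\sum_{i=1}^nr_i(Y_i-p_{A_iZ_i})}_{M_Y}.
\end{equation}
Note that $M_Y=W(\hat\delta-\dmh)$.

Reveal the data in the order $Z_1,\dots,Z_n,A_1,\dots,A_n,Y_1,\dots,Y_n$. The $d_{Z_i}$ are independent with mean zero. The coefficient $d_{Z_i}b_i$ is known before $A_i$, and $r_i$ is known before $Y_i$. Given the past, $A_i$ and $Y_i$ are Bernoulli with means $\pi_1$ and $p_{A_iZ_i}$. Hence the $3n$ terms of \eqref{eq:main} are martingale differences bounded by $2$. The conditional variances in the three blocks add up to
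\[
Q_Z=nq^2\tau^2,\qquad Q_A=\sum_iq\,d_{Z_i}^2b_i^2,\qquad Q_Y=\sum_iv_{A_iZ_i}r_i^2=W^2\sigma_n^2 .
\]

\medskip\noindent
(b) \textbf{The variance and its order.} Let $\calZ=(Z_1,\dots,Z_n)$. If $i$ is the $\ell$th member of a stratum of size $m$, then given $\calZ$, $b_i$ has mean $(m-1)(1-2\pi_1)/m$ and variance $4(\ell-1)q/m^2$. Since $(1-2\pi_1)^2=1-4q$, summing over $\ell$ with $m=n_k$ gives
\[
q\sum_{i\in I_k}E(b_i^2\mid\calZ)=q\,\frac{m-1}{m}\{(m-1)(1-4q)+2q\}=g(m).
\]
Therefore
\begin{equation}\label{eq:V}
V:=W^2(\sigma_n^2+\nu_n^2)=Q_Z+E(Q_A\mid\calZ)+Q_Y .
\end{equation}
By \eqref{eq:r}, $Q_Y\ge\epsilon^2W$, and by \eqref{eq:w}, $E(W)=qE(n-K_+)$. Assumption \ref{as} thus gives
\begin{equation}\label{eq:low}
\liminf_{n\to\infty}E(Q_Y)/n>0 .
\end{equation}

\medskip\noindent
(c) \textbf{Concentration.} Both $Q_A$ and $Q_Y$ have the form $\sum_iu_ix_i^2$. Here $u_i\in[0,1]$ depends only on $(Z_i,A_i)$, and $x_i$ is the average, over the members $j$ of the stratum of $i$, of numbers $h_{ij}\in[-1,1]$ that depend only on $i,j,A_i,A_j$ (with $h_{ii}=0$). Such a sum can be computed for any subset of the patients, keeping their labels.

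Delete patient $j$ from a stratum of size $m$. This removes one term, which is at most $1$. For each of the other $m-1$ members, the new average $x_i'$ satisfies $x_i-x_i'=(h_{ij}-x_i')/m$, so $|x_i^2-(x_i')^2|\le4/m$. The sum therefore changes by at most $5$. Two samples that differ only in $(Z_j,A_j)$ agree after this deletion, so Lemma \ref{le:var} applies with $D=10$:
\begin{equation}\label{eq:conc}
\var(Q_Y)\le100n,\qquad \var\{E(Q_A\mid\calZ)\}\le\var(Q_A)\le100n .
\end{equation}

\medskip\noindent
(d) \textbf{Asymptotic distribution.} By \eqref{eq:low} and \eqref{eq:conc}, $Q_Y/E(Q_Y)\to1$ in probability. In particular $P(W=0)\to0$, since $W=0$ forces $Q_Y=0$. Lemma \ref{le:clt} applied to $M_Y$ gives
\[
\frac{\hat\delta-\dmh}{\sigma_n}=\frac{M_Y}{\sqrt{Q_Y}}\tod N(0,1),
\]
which is Theorem \ref{th:mh}. Next let $Q=Q_Z+Q_A+Q_Y$. By \eqref{eq:V} and \eqref{eq:conc}, both $Q$ and $V$ equal $E(Q)+O_p(\sqrt n)$, and $\liminf E(Q)/n>0$ by \eqref{eq:low}. Lemma \ref{le:clt} applied to \eqref{eq:main}, together with $B=o_p(\sqrt n)$, gives
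\[
\frac{\hat\delta-\ate}{\sqrt{\sigma_n^2+\nu_n^2}}=\frac{M_Z+M_A+M_Y}{\sqrt V}-\frac{qB}{\sqrt V}\tod N(0,1),
\]
which is Theorem \ref{th:ate}. \qed

\subsection{Proof for Corollary \ref{co}}

Let $n_L$ be the number of patients in the strata of $\calK_l$, so that $|\calK_s|\ge(n-n_L)/c$. Fix $0<\gamma<1-C$. (If $\calK_s$ is empty, take $c=\gamma=1$.) With probability tending to one, at least $\gamma|\calK_s|$ sparse strata contain both arms, and hence at least two patients. On that event,
\[
n-K_+=\sum_k(n_k-1)_+\ \ge\ n_L-|\calK_l|+\frac{\gamma(n-n_L)}{c}\ \ge\ \frac{\gamma n}{c}-|\calK_l| .
\]
Since $|\calK_l|$ is fixed and $n-K_+$ is never negative, Assumption \ref{as} holds. The sparse strata are nonempty, so $|B-\sum_{k\in\calK_s}d_k|\le2|\calK_l|$. The stated condition on the $\delta_k$ therefore gives $B=o_p(\sqrt n)$. \qed

\subsection{Proofs for Section \ref{sec:ext}}\label{sec:extproof}

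\textbf{Proof for Proposition \ref{pr}.} The event is impossible unless $K\ge n/c$. In that case at least $K/2$ strata have $\rho_k\le2/K\le2c/n$. For $n>2c$, the number of empty strata then has mean at least $\{n/(2c)\}(1-2c/n)^n$, which is of order $n$. Its variance is at most $n$ by Lemma \ref{le:var}. By Chebyshev's inequality, it is zero with probability $O(1/n)$. \qed

\medskip\noindent
\textbf{Proof for Theorem \ref{th:ext}.} In both designs $T=M_Z-qB$ and $E(M_Z)=0$. Hence \eqref{eq:main} becomes
\[
W(\hat\delta-\ate)+qE(B)=\{T-E(T)\}+M_A+M_Y .
\]
The analysis of $M_A$ and $M_Y$ in Section \ref{sec:mainproof} did not require the $Z_i$ to be identically distributed. In the fixed design $T$ is constant, and step (d) applies with the first block omitted.

Under i.i.d.\ sampling, write $T=q\sum_id_{Z_i}-q\sum_kd_k+q\sum_kd_kI(n_k=0)$. Let $U_{ik}$ indicate that $k\notin\{Z_1,\dots,Z_{i-1}\}$. Then $P(n_k=0\mid Z_1,\dots,Z_i)=U_{ik}I(Z_i\ne k)(1-\rho_k)^{n-i}$, so
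\[
E(T\mid Z_1,\dots,Z_i)-E(T\mid Z_1,\dots,Z_{i-1})=f_i(Z_i)-\sum_k\rho_kf_i(k),
\]
where $f_i(k)=qd_k\{1-U_{ik}(1-\rho_k)^{n-i}\}$. These martingale differences sum to $T-E(T)$. They are bounded by $1$ because $|f_i(k)|\le q|d_k|\le1/2$. Their conditional variances sum to
\[
Q_T=\sum_{i=1}^n\Big[\sum_k\rho_kf_i(k)^2-\Big\{\sum_k\rho_kf_i(k)\Big\}^2\Big]\le nq^2\tau^2 .
\]
Thus $\var(T)=E(Q_T)\le nq^2\tau^2$, which gives $\tilde\nu_n^2\le\nu_n^2$.

Changing one $Z_j$ from $k$ to $k'$ alters $f_i$ only at $k$ and $k'$, by at most $(1-\rho_k)^{n-i}/2$ and $(1-\rho_{k'})^{n-i}/2$. The $i$th summand of $Q_T$ then changes by at most $\rho_k(1-\rho_k)^{n-i}+\rho_{k'}(1-\rho_{k'})^{n-i}$. These bounds sum over $i$ to at most $2$, so $\var(Q_T)\le4n$ by Lemma \ref{le:var}. Step (d) now applies with $Q=Q_T+Q_A+Q_Y$ and
\[
V=W^2(\sigma_n^2+\tilde\nu_n^2)=E(Q_T)+E(Q_A\mid\calZ)+Q_Y ,
\]
and gives the stated limit. \qed

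\medskip\noindent
\textbf{Verification of cases (a) and (b).} In case (a), $K\le n/(2\log n)$, which gives Assumption \ref{as}(ii). Some stratum is empty with probability at most $K/n^2$, so $B=\sum_kd_k=o(\sqrt n)$ with probability tending to one. In case (b), $K_+\le n/2$ and $E(B)=P(n_1>0)\sum_kd_k=0$. The identity $qB=M_Z-T$ and the bound on $\var(T)$ give $\var(B)\le4n\tau^2=o(n)$. \qed

\end{document}
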